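# At small thresholds, the smallest average inter-sample time of periodic event-triggered control is generically attained by a cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest average inter-sample time (SAIST) measures the worst-case long-run traffic of periodic event-triggered control (PETC). The abstraction method of Gleizer and Mazo can find it exactly only when a periodic sampling pattern attains it. We prove that such a pattern is the rule for relative-error triggering with a small threshold and an inactive maximum inter-sample time. This holds for almost every linear plant and controller, in any dimension, and for an open, full-measure set of ratios between checking period and threshold. For each checking period, a set of thresholds of Hausdorff dimension zero is excluded. For these designs the SAIST is rational, and whether it exceeds a given rational number is decidable. It also equals the SAIST of every asymptotically stable nonlinear loop with the same linearization. Complex poles are covered because state-dependent sampling splits their Lyapunov exponents by resonance. For thresholds of any size outside a set of dimension zero, and nonsingular transition matrices, a repeated Lyapunov exponent is the only possible obstruction.

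*Keywords:* event-triggered control, hybrid systems, abstractions, ergodic theory

## 1. INTRODUCTION

A control loop that shares a network with other devices should transmit as little as its task allows. Event-triggered control (ETC) pursues this goal by sending a measurement only when the previous one has become too inaccurate [4]. In its periodic version (PETC) [5], this condition is checked every $h$ time units. The resulting traffic depends on the state, so the load that a design places on the network cannot be read off its parameters. To budget for that load, one needs the *smallest average inter-sample time* (SAIST) over all initial states.

Work on ETC traffic has followed two lines. The first describes how inter-sample times (ISTs) evolve. It includes approximate descriptions of planar loops with small thresholds [6], conditions for convergence to a prescribed pattern [7], and examples of chaotic traffic [3]. The second builds finite-state traffic models [1, 2, 8]. In this line, Gleizer and Mazo [1, 2] bound the SAIST from below by the smallest-in-average cycle (SAC) of an $l$-complete abstraction. They increase $l$ until that cycle is confirmed as a behavior of the loop.

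The termination and robustness theorems of [1], and their application to nonlinear systems, all *assume* that a suitable periodic pattern attains the SAIST. Whether this is typical was left open, and there are two reasons to doubt it. Chaotic traffic contains uncountably many aperiodic behaviors, one of which might beat every cycle. Complex poles make the state rotate, which suggests quasi-periodic traffic with no cycles at all. Indeed, the algorithm of [1] was interrupted on two planar examples with complex poles, and an irrational rotation was offered as a possible explanation for one of them.

This paper addresses both obstacles.

1. For any plant with nonsingular transition matrices, and any threshold outside a set of Hausdorff dimension zero, a robust cycle attains the SAIST unless the minimizing traffic involves a repeated Lyapunov exponent (Theorem 2). Neither contraction nor low entropy is assumed.
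2. For relative-error triggering with an inactive maximum IST, this exception disappears at small thresholds, for almost every plant and almost every ratio of checking period to threshold (Theorem 3, the main result). The condition on complex poles is explicit.
3. For these designs, the SAIST is the limit of certified two-sided bounds, and every specification "SAIST $>r$" with rational $r$ is decidable (Theorem 4). In the plane, under a sign condition, the algorithm of [1] itself terminates (Proposition 3).
4. For these designs, an asymptotically stable nonlinear loop has exactly the SAIST of its linearization (Theorem 5).

The closest results in dynamics concern other classes of maps. Typical asymptotic periodicity is known for several families of piecewise contractions [9, 11], in some cases with an exceptional set of dimension zero [10]. The digit frequencies of $\beta$-expansions form a rational polytope for almost every $\beta$ [12]. The direction of a PETC state, however, may be contracted and expanded at once, in any dimension. In ergodic optimization, periodic optimizers are obtained by perturbing the cost in an infinite-dimensional space [13, 14], whereas our cost is fixed. Our closing argument adapts that of Katok [15], and Lemma 2 uses standard ideas from universal coding [19].

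The problem is stated in §2, and background is given in §3. The general result is proved in §4 and applied to generic PETC in §5. Examples follow in §6 and conclusions in §7. The longer technical proofs are in the appendices.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, the induced matrix norm, and the length of a word. The average of the symbols of a word $w$ is $\operatorname{Avg}(w)$, and $w^\omega$ is its infinite repetition. A *direction* is a line through the origin, represented by any of its nonzero vectors. A *modal subspace* of a real matrix is a nonzero real spectral subspace belonging to all the eigenvalues whose moduli lie in some interval. We set $\lceil t\rceil_\eta:=\eta\lceil t/\eta\rceil$ for $\eta>0$, and $\lceil t\rceil_0:=t$.

## 2. PROBLEM STATEMENT

Consider the loop
$$\dot\xi(t)=A\xi(t)+BK\hat\xi(t),\qquad \xi(t)\in\mathbb R^n, \tag{1}$$
where $\hat\xi$ holds the last sample. If that sample is $x$, the state $k$ checking periods later is $M(k)x$, where
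$$M(k):=e^{Akh}+\int_0^{kh}e^{As}\,ds\,BK .$$
We count ISTs in checking periods. Given a maximum IST $\bar k\ge2$, a threshold $\sigma$, and $\mathcal Y:=\{1,\dots,\bar k\}$, the samples obey
$$x_{i+1}=M(\kappa(x_i))x_i,\qquad \kappa(x):=\min\{k\in\mathcal Y\mid k=\bar k\ \text{ or }\ g_k(x)>\sigma\}. \tag{2}$$

**Assumption 1.** The matrices $M(1),\dots,M(\bar k)$ are nonsingular. Each $g_k$ depends only on the direction of its argument and is Lipschitz on the unit sphere.

Our main example is the relative-error trigger of [4],
$$g_k(x)=\frac{|M(k)x-x|}{|M(k)x|}. \tag{3}$$
Any quadratic condition $x^{\mathsf T}N(k)x>0$ from [1] is the member $\sigma=0$ of the family given by $g_k(x)=x^{\mathsf T}N(k)x/|x|^2$.

Let $\mathcal S$ denote system (2) with output $\kappa$. We omit the origin, which generates only the largest IST. The SAIST is
$$\underline V(\mathcal S):=\inf_{x_0\neq0}\ \liminf_{N\to\infty}\frac1N\sum_{i=0}^{N-1}\kappa(x_i).$$

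**Objective of this paper.** We want to determine whether $\underline V(\mathcal S)$ is typically attained by a periodic pattern that survives small perturbations, and what follows for its computation.

## 3. BACKGROUND AND PRELIMINARY RESULTS

Assumption 1 holds throughout §3 and §4.

### 3.1 Abstractions and regimes

The *margin* with which $x$ generates the IST $k$ is
$$m_k(x):=\min\{\sigma-g_1(x),\dots,\sigma-g_{k-1}(x),\ g_k(x)-\sigma\},$$
where the last entry is omitted if $k=\bar k$. We always have $m_{\kappa(x)}(x)\ge0$. If $m_k(x)>0$, then all other margins are negative and $\kappa(x)=k$. For a subspace $E$, let $m_k(E)$ be the minimum of $m_k$ on $E\setminus\{0\}$. Fix $\Lambda>0$ such that
$$|g_k(x)-g_k(y)|\le\Lambda\,|x-y|/|y|\qquad\text{for all }k\text{ and all }x,y\ne0. \tag{4}$$
The margins satisfy the same inequality.

**Definition 1 (Relaxed run, regime).** A *relaxed run* is a sequence of pairs $(x_i,k_i)$ of directions and ISTs with $x_{i+1}=M(k_i)x_i$ and $m_{k_i}(x_i)\ge0$. Let $\Omega$ be the compact set of bi-infinite relaxed runs, and let $T$ be the shift on $\Omega$. A *regime* is an ergodic $T$-invariant probability measure on $\Omega$.

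The $l$-complete abstraction $\mathcal S_l$ of [1] generates the sequences whose $l$-long fragments all occur in behaviors of $\mathcal S$. Its value $\underline V(\mathcal S_l)$ is the average of its SAC. Let $a_l$ be the smallest average IST of a relaxed run of length $l$.

**Lemma 1.** *The minimum $V_*$ of $\int k_0\,d\mu$ over all regimes exists. Moreover, $a_l\le V_*$, $a_l\to V_*$, and $a_l\le\underline V(\mathcal S_l)\le\underline V(\mathcal S)$.*

*Proof.* Every behavior of $\mathcal S$ is a behavior of $\mathcal S_l$, and the latter split into fragments of average at least $a_l$. Also, $a_l\le\int k_0\,d\mu$ for every invariant $\mu$.

For each $l$, extend a minimizing run arbitrarily to a bi-infinite sequence, and average the point masses at its first $l$ shifts. The conditions defining $\Omega$ are closed and local. Hence a subsequence of these measures converges to an invariant measure on $\Omega$ with mean IST $\liminf a_l$. Some ergodic component has no larger mean. ∎

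We call a regime *minimizing* if its mean IST is $V_*$.

### 3.2 Lyapunov exponents

Given the ISTs $k_i$, define the matrices $P_i$ by $P_0=I$ and $P_{i+1}=M(k_i)P_i$, for positive and negative $i$. They describe the effect of replaying the same schedule from another state.

**Theorem 1 (Oseledets, Pesin; see [16, §S.2]).** *For every regime there are numbers $\chi_1>\dots>\chi_s$ and, almost surely, an invariant splitting $\mathbb R^n=\bigoplus_jE_j(\omega)$ such that $i^{-1}\log|P_iy|\to\chi_j$ as $i\to\pm\infty$, for all $y\in E_j\setminus\{0\}$.*

*For every $\gamma>0$ there are measurable nonsingular matrices $C(\omega)$, mapping the $j$-th block of coordinates onto $E_j(\omega)$, such that $C_i:=C(T^i\omega)$ almost surely satisfy:*

- *$\log|C_i^{\pm1}|=o(|i|)$;*
- *$C_{i+1}^{-1}M(k_i)C_i$ is block diagonal, and the singular values of its $j$-th block lie in $[e^{\chi_j-\gamma},e^{\chi_j+\gamma}]$.*

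For a general vector, the limit as $i\to+\infty$ (the *forward rate*) is the largest exponent among its components. The limit as $i\to-\infty$ (the *backward rate*) is the smallest. By Birkhoff's theorem, both rates of the actual state $x_0$ equal
$$\chi:=\int\log\frac{|M(k_0)x_0|}{|x_0|}\,d\mu .$$
Thus $x_0$ belongs to one space of the splitting, which we denote by $E(\omega)$.

**Definition 2 (Phase-free regime).** A regime is *phase-free* if $m_{k_0}(E(\omega))\ge0$ almost surely.

If $\chi$ is a simple exponent, then $E$ is the line through $x_0$ and the regime is phase-free. In a regime that is not phase-free, $\dim E\geq2$ and the IST depends on the position of the state within $E$, as in an irrational rotation.

We always take $5\gamma$ smaller than every gap between exponents. We write $z=(z^+,z^0,z^-)$ for the coordinates with exponents above, equal to, and below $\chi$. The singular values of the corresponding one-step blocks lie respectively in
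$$[e^{\chi+4\gamma},\infty),\qquad[e^{\chi-\gamma},e^{\chi+\gamma}],\qquad(0,e^{\chi-4\gamma}]. \tag{5}$$
Statements about an absent block are to be ignored.

### 3.3 Robust cycles

**Definition 3 (Robust cycle).** A word $w=k_0\dots k_{N-1}$ is a *robust cycle* if $M_w:=P_N$ has a modal subspace $\mathcal A$ with $m_{k_i}(P_i\mathcal A)>0$ for $0\le i<N$. It is a *robust SAC* if, in addition, $\operatorname{Avg}(w)=V_*$.

This is the invariant-subspace test of [1], with strict margins. Every nonzero state in $\mathcal A$ generates $w^\omega$. By Lemma 1, a robust SAC $w$ therefore gives
$$\underline V(\mathcal S)=\operatorname{Avg}(w)=\lim_{l\to\infty}\underline V(\mathcal S_l)\in\mathbb Q. \tag{6}$$

## 4. LIMIT AVERAGE FROM ROBUST CYCLES

**Theorem 2.** *Under Assumption 1, there is a set $\mathcal N\subset\mathbb R$ of Hausdorff dimension zero, depending only on the $M(k)$ and $g_k$, such that the following hold for every $\sigma\notin\mathcal N$.*

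*(i) The IST distribution of every phase-free regime is a countable convex combination of the IST distributions of robust cycles.*

*(ii) $\mathcal S$ has a robust SAC if and only if some minimizing regime is phase-free.*

A long run that nearly returns to its starting point can be closed into a cycle, provided that it does not pass too near a triggering boundary. In a phase-free regime, a very close pass would allow many digits of $\sigma$ to be read from the nearby ISTs. The next lemma shows that stationary sequences cannot keep revealing that many digits, even when their law depends on $\sigma$.

**Lemma 2.** *Assign to every word $w\in\mathcal Y^{2l}$, $l\geq 1$, a set $L(w)\subset\mathbb R$ with at most $c_0l$ elements. There is a set of Hausdorff dimension zero such that, for every $\sigma$ outside it, every stationary ergodic $\mathcal Y$-valued process, and every $\epsilon>0$, almost surely*
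$$\operatorname{dist}\big(\sigma,L(k_{-l}\dots k_{l-1})\big)\ge e^{-\epsilon l}\quad\text{for all large }l.$$

*Proof.* Enumerate as $\rho_1,\rho_2,\dots$ the finite-order Markov laws with positive rational transition probabilities and uniform initial distribution. Put $\rho:=\sum_j2^{-j}\rho_j$, which defines a probability on each $\mathcal Y^{2l}$. It suffices to treat one rational $\epsilon$. Define
$$W_l(\sigma):=\{w\in\mathcal Y^{2l}\mid\operatorname{dist}(\sigma,L(w))<e^{-\epsilon l}\}.$$
Call $\sigma$ *exceptional* if $\limsup_l l^{-1}\log\rho(W_l(\sigma))=0$.

Fix $\delta>0$ and partition $\mathbb R$ into intervals of length $e^{-\epsilon l}$. For each $w$, the thresholds with $w\in W_l(\sigma)$ meet at most $3c_0l$ intervals. Hence at most $3c_0le^{\delta l}$ intervals contain a threshold with $\rho(W_l(\sigma))\ge e^{-\delta l}$. An exceptional threshold lies in such an interval for infinitely many $l$. Since $\sum_l le^{\delta l}e^{-s\epsilon l}<\infty$ for $s>\delta/\epsilon$, the exceptional set has dimension at most $\delta/\epsilon$. As $\delta$ is arbitrary, its dimension is zero.

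Now let $\sigma$ be non-exceptional. For some $\delta>0$, we have $\rho(W_l(\sigma))\le e^{-3\delta l}$ for all large $l$. Let $\mu$ be the law of an ergodic process, $H$ its entropy rate, and $w_l:=k_{-l}\dots k_{l-1}$. The Shannon–McMillan–Breiman theorem holds along these windows [17]. It gives $\mu(w_l)\le e^{-2lH+\delta l}$ eventually, almost surely.

The conditional entropies of finite order converge to $H$, so some $\rho_j$ has cross-entropy rate below $H+\delta/2$. Birkhoff's theorem then gives $\rho(w_l)\ge e^{-2lH-\delta l}$ eventually, almost surely. Thus $w_l$ eventually belongs to
$$G_l:=\{w\in\mathcal Y^{2l}\mid\mu(w)\le e^{2\delta l}\rho(w)\}.$$
For large $l$ we have $\mu(G_l\cap W_l(\sigma))\le e^{-\delta l}$. The Borel–Cantelli lemma concludes the proof. ∎

**Lemma 3.** *There is a set $\mathcal N$ of Hausdorff dimension zero, depending only on the $M(k)$ and $g_k$, with the following property. For $\sigma\notin\mathcal N$ and every phase-free regime, the margins $d_i:=m_{k_i}(E(T^i\omega))$ are almost surely all positive and satisfy $\log d_i=o(|i|)$.*

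*Proof.* For rationals $a<b$ and a word $w=k_{-l}\dots k_{l-1}$, let
$$\Gamma(w):=\{x\mid |x|=1,\ |P_lx|\le e^{bl},\ |P_{-l}x|\le e^{-al}\}.$$
Let $L(w)$ consist of the minima and maxima of $g_k(P_ix)$ over $x\in\Gamma(w)$, for $k<\bar k$ and $|i|\le l$. It is empty if $\Gamma(w)$ is empty. These lists have at most $6\bar kl$ elements and do not depend on $\sigma$. Let $\mathcal N$ be the union, over all $(a,b)$, of the sets given by Lemma 2.

Fix $\sigma\notin\mathcal N$ and a phase-free regime. Choose $a\in(\chi-2\gamma,\chi-\gamma)$ and $b\in(\chi+\gamma,\chi+2\gamma)$. By Theorem 1 and (5), almost surely $\Gamma(w)$ contains all unit vectors of $E$ for large $l$. Conversely, if $x\in\Gamma(w)$ and $z=C_0^{-1}x$, then
$$e^{(\chi+4\gamma)l}|z^+|\le e^{bl+o(l)},\qquad e^{-(\chi-4\gamma)l}|z^-|\le e^{-al+o(l)}.$$
Hence $|z^\pm|\le e^{-2\gamma l+o(l)}$. For large $l$, every point of $\Gamma(w)$ is therefore within $e^{-\gamma l}$ of a unit vector of $E$.

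Put $\Theta:=\max_k|M(k)||M(k)^{-1}|$. Choose an integer $q\ge1$ with $\Theta e^{-\gamma q}\le e^{-1}$, and take $l=q|i|$. By (4), the minimum and maximum of each $g_k$ on $P_iE=E(T^i\omega)$ are within $\Lambda\Theta^{|i|}e^{-\gamma l}\le\Lambda e^{-|i|}$ of $L(w)$. Because $d_i\ge0$, it is the distance from $\sigma$ to one of these extrema. Lemma 2 now gives, for every $\epsilon>0$,
$$d_i\ge e^{-\epsilon q|i|}-\Lambda e^{-|i|}\quad\text{for all large }|i|.$$
The margins are bounded above, so $\log d_i=o(|i|)$. In particular only finitely many $d_i$ vanish, and by Poincaré recurrence almost surely none does. ∎

The closing step is proved in Appendix A.

**Lemma 4.** *If a regime satisfies the conclusion of Lemma 3, there is a set $\Omega_0$ of positive measure such that $k_0\dots k_{N-1}$ is a robust cycle whenever $N\geq 1$ and $\omega,T^N\omega\in\Omega_0$.*

*Proof of Theorem 2.* Take $\mathcal N$ from Lemma 3 and a phase-free regime $\mu$. Let $N(\omega)$ be the first return time to $\Omega_0$. For every $f:\mathcal Y\to\mathbb R$, Kac's formula gives
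$$\int f(k_0)\,d\mu=\int_{\Omega_0}\sum_{i<N(\omega)}f(k_i)\,d\mu=\sum_wp_w\,\frac1{|w|}\sum_{i<|w|}f(w_i).$$
Here $p_w$ is $|w|$ times the measure of the points of $\Omega_0$ whose return word is $w$. The weights sum to one, and the return words are robust cycles. This proves (i).

If $\mu$ is also minimizing, one of these cycles has average at most $V_*$. Its average is at least $\underline V(\mathcal S)\ge V_*$, so it is a robust SAC.

Conversely, the runs generated by the subspace $\mathcal A$ of a robust SAC $w$, with their shifts, form a compact invariant set. This set carries a minimizing regime. At the start of a period, $E$ is the spectral subspace of $M_w$ for one modulus. It meets $\mathcal A$ nontrivially, so it lies in $\mathcal A$, and the regime is phase-free. ∎

## 5. THE SAIST OF GENERIC PETC

We now use the trigger (3), and write $F:=A+BK$ and $\eta:=h/\sigma$.

### 5.1 Complex poles and the main result

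**Assumption 2.** $F$ is nonsingular and has simple eigenvalues. Two of them have the same real part only if they are conjugate.

A complex pair gives the continuous loop a repeated exponent, which is the case left open by Theorem 2. However, the trigger does not distinguish $x$ from $-x$. It therefore modulates the ISTs at twice the oscillation frequency, which is the condition for parametric resonance.

For a non-real eigenvalue $\lambda$, choose $v,u\in\mathbb C^n$ with $Fv=\lambda v$, $u^{\mathsf T}F=\lambda u^{\mathsf T}$ and $u^{\mathsf T}v=1$. Define
$$\vartheta(x):=\frac{|x|}{|Fx|},\qquad\vartheta_\lambda(\phi):=\vartheta\big(\operatorname{Re}(e^{\mathrm i\phi}v)\big),\qquad\beta_\lambda:=\bar\lambda\,u^{\mathsf T}BK\bar v,$$
and the *resonance coefficient*
$$J_\lambda(\eta):=\frac1\pi\int_0^\pi\lceil\vartheta_\lambda(\phi)\rceil_\eta\,\operatorname{Re}\big(\beta_\lambda e^{-2\mathrm i\phi}\big)\,d\phi . \tag{7}$$
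It does not depend on the scaling of $v$.

**Definition 4 (Admissible ratio).** A number $\eta\ge0$ is *admissible* if every non-real eigenvalue $\lambda$ satisfies one of the following:

- (a) $J_\lambda(\eta)\ne0$;
- (b) $\eta>0$ and $\vartheta_\lambda/\eta$ takes no integer value.

At small thresholds, the exponents of the pair split in case (a). In case (b), the entire plane generates one IST. Appendix B makes this precise and proves the following.

**Proposition 1.** *Under Assumption 2, let $\mathcal K$ be a compact set of admissible ratios. There is $c>0$ such that every regime is phase-free whenever*
$$0<\sigma\le c,\qquad h/\sigma\in\mathcal K,\qquad(\bar k-1)h\ge2\sigma|F^{-1}|. \tag{8}$$
*If $n=2$, the poles are non-real, and $J_\lambda<0$ on $\mathcal K$, then $\chi$ is moreover simple and is the largest exponent.*

The last condition in (8) makes the maximum IST inactive. As shown in Appendix B, we may then replace $\bar k$ by $\lceil2\sigma|F^{-1}|/h\rceil+1$ without changing the runs, after which Assumption 1 holds. We always make this replacement.

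**Proposition 2.** *For Lebesgue-almost every $(A,B,K)$, of any dimensions, Assumption 2 holds, and the admissible ratios form a relatively open subset of $[0,\infty)$ that has full measure and contains $0$.*

*Proof.* The change of variables $(A,B,K)\mapsto(F,B,K)$ preserves measure, and almost every $F$ satisfies Assumption 2. By elimination theory, the matrices with an eigenvector satisfying $v^{\mathsf T}v=0$ form an algebraic set. It is null because it omits $\operatorname{diag}(1,\dots,n)$. Fix $F$ outside these null sets. Then
$$\vartheta_\lambda(\phi)^2=\frac{|v|^2+\operatorname{Re}(e^{2\mathrm i\phi}v^{\mathsf T}v)}{|\lambda|^2|v|^2+\operatorname{Re}(e^{2\mathrm i\phi}\lambda^2v^{\mathsf T}v)} \tag{9}$$
is not constant, since $\lambda^2\ne|\lambda|^2$. It takes each value at most twice on $[0,\pi)$. By dominated convergence $J_\lambda$ is continuous, so admissibility is an open condition.

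Choose $\phi_0$ with $\vartheta_\lambda(\phi_0)=\vartheta_\lambda(\phi_0+\pi/2)=:t_0$. The numerator of (9), minus $t_0^2$ times its denominator, is a nonzero trigonometric polynomial of degree one in $2\phi$. It vanishes at both points, so it is a multiple of $\sin2(\phi-\phi_0)$. Consequently,
$$\big(\lceil\vartheta_\lambda(\phi)\rceil_\eta-\lceil t_0\rceil_\eta\big)\sin2(\phi-\phi_0)$$
does not change sign. Its integral is nonzero if $\eta=0$, or if a multiple of $\eta$ lies strictly between the extrema of $\vartheta_\lambda$. For these $\eta$ we obtain $\int_0^\pi\lceil\vartheta_\lambda\rceil_\eta e^{-2\mathrm i\phi}d\phi\ne0$.

The number $u^{\mathsf T}BK\bar v$ takes every complex value, because each of $u$ and $v$ has independent real and imaginary parts. Hence, for these $\eta$, $J_\lambda(\eta)$ is a nonzero bilinear form in $(B,K)$ and vanishes only on a null set. All remaining $\eta$, apart from countably many, satisfy (b). Fubini's theorem completes the proof. ∎

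**Theorem 3 (Main result).** *Consider (1)–(3) under Assumption 2. For each $h>0$ there is a set $\mathcal N_h$ of Hausdorff dimension zero with the following property. For every compact set $\mathcal K$ of admissible ratios, there is $c>0$, independent of $h$, such that every design satisfying (8) and $\sigma\notin\mathcal N_h$ has a robust SAC. In particular, (6) holds.*

*For almost every $(A,B,K)$, the set $\mathcal K$ can be chosen to contain an interval $[0,\eta_0]$ with $\eta_0>0$, together with all but an arbitrarily small measure of any bounded range of ratios.*

*Proof.* Let $\mathcal N_h$ be the union of the sets of Theorem 2 over all $\bar k$ for which Assumption 1 holds. By Proposition 1 the minimizing regimes are phase-free, so Theorem 2(ii) applies. The last statement follows from Proposition 2. ∎

### 5.2 Computation

Two properties of a word can be confirmed from sufficiently accurate approximations of $A,B,K,h$ and $\sigma$.

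- **T1.** The word has no relaxed run, that is, $\max_{|x|=1}\min_im_{k_i}(P_ix)<0$.
- **T2.** The word is a robust cycle.

T1 is a strict inequality for the maximum of a computable continuous function on the sphere. For T2, one first confirms gaps between the moduli of the eigenvalues of $M_w$. The corresponding spectral projector is then computable, and the margin conditions are again strict inequalities on a compact set. Run at increasing precision, each test halts exactly when its property holds.

**Algorithm 1 (Two-sided SAIST bounds).** For $N=1,2,\dots$:

1. Run $N$ steps of T1 and T2 on every word of length at most $N$.
2. Set $\mathtt{lower}\leftarrow\max_{l\le N}\min\{\operatorname{Avg}(w)\mid|w|=l,\ \text{T1 has not halted on }w\}$.
3. Set $\mathtt{upper}\leftarrow\min\{\operatorname{Avg}(w)\mid\text{T2 has halted on }w\}$, with $\min\emptyset=\infty$.

**Theorem 4.** *Under Assumption 1, $\mathtt{lower}\le\underline V(\mathcal S)\le\mathtt{upper}$ at every stage. Suppose that $\mathcal S$ has a robust SAC, as in Theorem 3. Then $\mathtt{lower}\to\underline V(\mathcal S)$, and $\mathtt{upper}=\underline V(\mathcal S)$ after finitely many stages. For every rational $r$, the algorithm decides whether $\underline V(\mathcal S)>r$.*

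*Proof.* The inner minimum in step 2 never exceeds $a_l$ and eventually equals it. Every confirmed cycle is a behavior, and the robust SAC is eventually confirmed. The claims on the bounds follow from Lemma 1 and (6). Eventually either $\mathtt{lower}>r$ or $\mathtt{upper}\le r$, including when $r=\underline V(\mathcal S)$. ∎

Algorithm 1 need not recognize the stage at which $\mathtt{upper}$ has become exact. In the following case, exactness is also certified. The mechanism is the one familiar from piecewise contractions [9]; here resonance supplies the contraction. The proof is in Appendix A.

**Proposition 3.** *In Theorem 3, suppose that $n=2$, the poles are non-real, and $J_\lambda<0$ on $\mathcal K$. Then Algorithm 2 of [1] terminates with the exact SAIST.*

### 5.3 Robustness and nonlinear systems

A *$\delta$-perturbation* of $\mathcal S$ replaces $M(k)x$ and $g_k(x)$ in (2) by continuous maps $\Phi_k(x)$ and functions $\tilde g_k(x)$ satisfying
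$$|\Phi_k(x)-M(k)x|\le\delta|x|,\qquad|\tilde g_k(x)-g_k(x)|\le\delta.$$
This includes small changes of all the real parameters.

**Theorem 5.** *Suppose that Assumption 1 holds and $\mathcal S$ has a robust SAC, as in Theorem 3.*

*(i) For every $\epsilon>0$ there is $\delta>0$ such that every $\delta$-perturbation has its SAIST in $[\underline V(\mathcal S)-\epsilon,\ \underline V(\mathcal S)]$.*

*(ii) Let $f$ be $C^1$, with $f(0,0)=0$ and partial derivatives $A$ and $BK$ at the origin. Suppose the origin is asymptotically stable for $\dot\xi=f(\xi,\hat\xi)$, with the same $h$ and $\bar k$ and the trigger $|\xi-\hat\xi|>\sigma|\xi|$. Then the SAIST of this loop over its domain of attraction equals $\underline V(\mathcal S)$.*

Part (ii) was argued informally in [1] for systems with a robust, exact finite abstraction. The proof in Appendix C needs only the robust SAC.

## 6. EXAMPLES

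### 6.1 The planar plants of [1]

The first plant of [1] has $F=\begin{bmatrix}0&1\\-2&-2\end{bmatrix}$, $B=[0\ \ 1]^{\mathsf T}$ and $K=[0\ \ {-5}]$. Take $\lambda=-1+\mathrm i$, $v=(1,\lambda)$ and $\psi=2\phi$. Then
$$\operatorname{Re}(\beta_\lambda e^{-2\mathrm i\phi})=-5\cos\psi,\qquad\vartheta_\lambda^2=\frac{3+\cos\psi+2\sin\psi}{6-4\cos\psi+2\sin\psi}.$$
For fixed $\sin\psi$, the quotient increases strictly with $\cos\psi$. Pairing $\psi$ with $\pi-\psi$ in (7) gives $J_\lambda(\eta)\le0$.

The inequality is strict for $\eta=0$. It is also strict whenever $\vartheta_\lambda$ crosses a multiple of $\eta$: the values at $\psi=\pm\pi/2$ differ, so one crossing has $\cos\psi\ne0$. The range of $\vartheta_\lambda$ contains $[1/\sqrt5,\sqrt2]$. Hence $J_\lambda<0$ on $[0,1/2]$, which contains all five ratios used for this plant in [1].

The linearized jet engine of [1] has $F=\begin{bmatrix}0&-1\\1&-1/2\end{bmatrix}$, the same $B$, and $K=[1\ \ {-1/2}]$. Take $\lambda=(-1+\mathrm i\sqrt{15})/4$, $v=(1,-\lambda)$ and $e^{\mathrm i\psi}=\lambda^3e^{2\mathrm i\phi}$. Then
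$$\operatorname{Re}(\beta_\lambda e^{-2\mathrm i\phi})=-\frac{2\sin\psi}{\sqrt{15}},\qquad\vartheta_\lambda^2=\frac{32+7\cos\psi+\sqrt{15}\sin\psi}{32-8\cos\psi}.$$
The values of $\vartheta_\lambda$ at $\psi=0$ and $\psi=\pi$ differ by more than $0.4$. Pairing $\psi$ with $-\psi$ gives $J_\lambda<0$ on $[0,0.4]$, which contains the ratio $0.05/0.452$ used in [1].

These are the two planar plants on which the algorithm of [1] was interrupted. By Proposition 3, it terminates on both for the ratios above and all sufficiently small $\sigma\notin\mathcal N_h$, when the maximum IST is inactive. We have not estimated $c$, and we do not claim that the particular thresholds tested in [1] are small enough.

### 6.2 A plant without resonance

The condition on the plant cannot be dropped. Take $A=0$, $B=I$ and $K=F$, with $F$ as in the first example. The continuous closed loop is unchanged, but now $\beta_\lambda=0$.

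Let $h$ be transcendental. Since $M(k)=I+khF$, the matrix $M_w$ has the eigenvalue $\prod_i(1+k_ih\lambda)$. The imaginary part of any positive power of this number is a nonzero integer polynomial in $h$. Thus every orbit of $M_w$ is dense among directions.

If $w^\omega$ were a behavior, its first symbol $k$ would satisfy $m_k\ge0$ in every direction. For small $\sigma$ and $h\le\sigma/2$, with an inactive maximum IST, this contradicts (B.1), because $\vartheta$ varies by more than $0.9$. This loop has no periodic behavior for any such threshold.

## 7. CONCLUSIONS

Exact SAIST computation by abstraction relies on a minimizing cycle. We have shown that one exists for generic linear PETC with a small relative-error threshold and an inactive maximum IST, in every dimension. Its existence makes SAIST specifications decidable and allows an asymptotically stable nonlinear loop to be replaced by its linearization.

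Three limitations remain. First, we give no numerical value for $c$ and no test for membership in $\mathcal N_h$, although the bounds of Algorithm 1 are valid regardless. Second, outside Proposition 3 we do not prove that a finite abstraction reaches the exact value. Third, for large thresholds the conclusion is conditional. There, Theorem 2 reduces the question to whether generic plants have a phase-free minimizing regime.

## Appendix A. Proofs of Lemma 4 and Proposition 3

We use the following Perron theorem [18]. Suppose that a matrix maps the nonzero points of a cone $\{(y',y'')\mid|y''|\le\zeta|y'|\}$, with $y'\in\mathbb R^d$, into its interior. Then its $d$ largest eigenvalues are strictly larger in modulus than the others, and their spectral subspace lies in the cone.

**Lemma 5.** *For $\theta\in(0,1)$ and $\zeta>0$, there is $\delta>0$ with the following property. Let $D=\operatorname{diag}(D^+,D^0,D^-)$ be nonsingular, with*
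$$|D^0||(D^+)^{-1}|\le\theta,\qquad|D^-||(D^0)^{-1}|\le\theta,$$
*and let $|R-I|\le\delta$. Then $RD$ has a modal subspace $Z$ such that $Z$ and $DZ$ both lie in $\{z\mid|z^\pm|\le\zeta|z^0|\}$.*

*Proof.* Choose $\zeta'\in(0,1)$ with $\zeta'/(1-\zeta')<\zeta$. The matrix $D$ reduces the aperture of the cone $|z^-|\le\zeta'|(z^+,z^0)|$ by the factor $\theta$, and $D^{-1}$ does the same for $|z^+|\le\zeta'|(z^0,z^-)|$. For small $\delta$, independent of $D$, the Perron theorem therefore applies to $RD$ on the first cone and to $D^{-1}R^{-1}$ on the second.

Intersecting the two spectral subspaces gives a modal subspace $Z$, of the same dimension as $z^0$, lying in both cones. Its points satisfy $|z^\pm|\le\zeta'|z^0|/(1-\zeta')$. Since $DZ=R^{-1}Z$, a further reduction of $\delta$ completes the proof. ∎

*Proof of Lemma 4.* By Theorem 1 and Lemma 3, there are $L\ge1$ and a set of positive measure on which
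$$|C_i|,\ |C_i^{-1}|,\ d_i^{-1}\le Le^{\gamma|i|}\quad\text{for all }i\in\mathbb Z. \tag{A.1}$$
Choose $\zeta>0$ with $2\Lambda L^3\zeta<1$. Take $\delta\le\zeta/(1+\zeta)$ from Lemma 5, with $\theta=e^{-3\gamma}$. Let $\Omega_0$ be a subset of positive measure on which the values of $C$ have diameter at most $\delta/L$.

Suppose that $\omega,T^N\omega\in\Omega_0$, and let $w=k_0\dots k_{N-1}$. Put $D_i:=C_i^{-1}P_iC_0$ and $R:=C_0^{-1}C_N$. Then $|R-I|\le\delta$ and $M_w=C_0(RD_N)C_0^{-1}$. By (5), Lemma 5 applies, and $\mathcal A:=C_0Z$ is a modal subspace of $M_w$.

Take $z\in Z\setminus\{0\}$ and $0\le i<N$. Write $z_i:=D_iz$ and $j:=\min(i,N-i)$. The cone bounds at both ends, together with (5), give
$$|z_i^-|\le\zeta e^{-3\gamma i}|z_i^0|,\qquad|z_i^+|\le\zeta e^{-3\gamma(N-i)}|z_i^0|.$$
The vector $y:=C_i(0,z_i^0,0)$ is nonzero and belongs to $E(T^i\omega)$. Applying (A.1) at whichever of $\omega$ and $T^N\omega$ is nearer in time, we get
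$$\frac{|C_iz_i-y|}{|y|}\le L^2e^{2\gamma j}\cdot2\zeta e^{-3\gamma j}.$$
By (4),
$$m_{k_i}(P_iC_0z)\ge\big(L^{-1}-2\Lambda L^2\zeta\big)e^{-\gamma j}>0. \tag{A.2}$$
Hence $w$ is a robust cycle. ∎

*Proof of Proposition 3.* Consider any regime. By Proposition 1, $E$ is a line and the block $z^+$ is absent. For $\omega\in\Omega_0$, estimate (A.2) therefore holds with $j=i$, for all $i\ge0$ and all nonzero $z$ with $|z^-|\le\zeta|z^0|$.

If also $T^N\omega\in\Omega_0$, then $x_N$ is spanned by $C_0Re_1$, where $e_1=(1,0)$, and $Re_1$ lies in this cone. Thus $x_N$ generates $k_0k_1\dots$ with positive margins, which forces $k_{i+N}=k_i$ for $i\geq 0$. By ergodicity, the regime is a single periodic run. Its direction is the strictly dominant eigenline of the matrix of one period, and its margins are positive. Every relaxed run starting near this direction follows the same ISTs, stays near the periodic run, and converges to it.

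The $\alpha$-limit set of any $\omega\in\Omega$ carries a regime. Hence $\omega$ passes arbitrarily close to such a periodic run in the distant past, and so coincides with a shift of it. It follows that $\Omega$ consists of isolated periodic runs. Being compact, it is finite.

Let $p$ be a common period. By compactness, for large $l$ the central $2p$ symbols of every relaxed run of length $l$ occur in $\Omega$. If $w$ is a cycle of $\mathcal S_l$, then all $2p$-long fragments of $w^\omega$ occur in $\Omega$. So $w^\omega$ is the IST sequence of a run in $\Omega$. The dominant eigenline of $M_w$ then passes the invariant-subspace test of [1], and the algorithm stops. ∎

## Appendix B. Proof of Proposition 1

By compactness, it suffices to fix an admissible $\eta_0$ and work with $(\sigma,\eta)$ near $(0,\eta_0)$. The constants in $O(\cdot)$ depend only on $A,B,K$ and $\eta_0$, and in Step 4 on the test function. Write $\tau=kh$.

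**Step 1: inter-sample times.** Taylor expansion gives
$$M(k)=e^{\tau F}-\tfrac12\tau^2BKF+O(\tau^3),\qquad g_k(x)=\tau/\vartheta(x)+O(\tau^2).$$
Let $k^*:=\lceil2\sigma|F^{-1}|/h\rceil\le\bar k-1$. Since $\vartheta\le|F^{-1}|$ and $k^*h=O(\sigma)$, we have $g_{k^*}>\sigma$ everywhere for small $\sigma$. We may therefore take $\bar k=k^*+1$. All the matrices $M(k)$ are then close to $I$, and the symbol $\bar k$ never occurs. The condition $m_k(x)\ge0$ implies
$$\vartheta(x)-O(\sigma)\le k\eta=\tau/\sigma\le\vartheta(x)+\eta+O(\sigma). \tag{B.1}$$
In particular, $\tau/\sigma$ is bounded above and away from zero. Fix a regime $\mu$, and put $\bar\tau:=\int k_0h\,d\mu$.

**Step 2: separating the modes.** Let $\alpha_1>\dots>\alpha_p$ be the real parts of the eigenvalues of $F$, with corresponding lines or planes $\mathcal U_j$. On $\mathcal U_j$, use a norm for which $e^{\tau F}$ multiplies lengths by $e^{\alpha_j\tau}$. On sums of these spaces, use the sum of the norms.

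Put $b_j:=(\alpha_j+\alpha_{j+1})/2$, $b_0:=\infty$ and $b_p:=-\infty$. For $1\le j<p$, split a vector as $y=y'+y''$, with $y'\in\bigoplus_{i\le j}\mathcal U_i$ and $y''\in\bigoplus_{i>j}\mathcal U_i$. For some constant $c_1$, its image $\tilde y$ after one step satisfies
$$\|\tilde y'\|\ge e^{\alpha_j\tau}\|y'\|-c_1\sigma^2\|y\|,\qquad\|\tilde y''\|\le e^{\alpha_{j+1}\tau}\|y''\|+c_1\sigma^2\|y\|.$$
Fix $b\in(b_j,\alpha_j)$. Choose $c_2$ large and then $\sigma$ small. If $\|y'\|\ge c_2\sigma\|y''\|$, these inequalities give
$$\|\tilde y'\|\ge e^{b\tau}\|y'\|\ge c_2\sigma\|\tilde y''\|.$$
The condition therefore persists, and a nonzero $y$ satisfying it has forward rate above $b_j\bar\tau$. The same argument for the inverse matrices shows that a nonzero $y$ with $\|y''\|\ge c_2\sigma\|y'\|$ has backward rate below $b_j\bar\tau$.

Let $\mathcal G_j(\omega)$ be the sum of the Oseledets spaces with exponents in $(b_j\bar\tau,b_{j-1}\bar\tau]$. By the preceding paragraph, every $y\in\mathcal G_j$ differs from its $\mathcal U_j$-component by $O(\sigma|y|)$. Thus $\dim\mathcal G_j\le\dim\mathcal U_j$. Both families of dimensions sum to $n$, so equality holds.

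The space $E$ lies in one $\mathcal G_j$. If this is a line, the regime is phase-free. Otherwise $\mathcal U_j$ is the plane of a non-real eigenvalue $\lambda$.

In case (b), the range of $\vartheta_\lambda$ is a compact subset of some interval $((k-1)\eta_0,k\eta_0)$. For nearby parameters, the expansion of $g_k$ gives $m_k(\mathcal G_j)>0$. Then $k_0=k$, and the regime is phase-free. It remains to treat case (a).

**Step 3: the gap between the exponents.** Use $z=u^{\mathsf T}y\in\mathbb C$ as a coordinate on $\mathcal G_j$, so that $y=zv+\bar z\bar v+O(\sigma|z|)$. By Step 1, one step acts as the real-linear map
$$z\mapsto az+b\bar z,\qquad a=e^{\lambda\tau}+O(\sigma^2),\quad b=-\tfrac12\tau^2\beta_\lambda+O(\sigma^3).$$
Let $\phi:=\arg(u^{\mathsf T}x_0)$ modulo $\pi$. Let $\chi$ and $\chi'$ be the two exponents on $\mathcal G_j$, counted with multiplicity. The coordinate $|z|$ is uniformly comparable to $|y|$, so
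$$\chi+\chi'=\int\log(|a|^2-|b|^2)\,d\mu,\qquad\chi=\int\log|a+be^{-2\mathrm i\phi}|\,d\mu.$$
Expanding the logarithms gives
$$\chi'-\chi=\int\tau^2\operatorname{Re}(\beta_\lambda e^{-2\mathrm i\phi})\,d\mu+O(\sigma^3). \tag{B.2}$$

**Step 4: averaging over the phase.** One step changes $\phi$ by $\tau\operatorname{Im}\lambda+O(\sigma^2)$. For any smooth $\pi$-periodic function $H$, stationarity gives
$$\int\tau H'(\phi)\,d\mu=O(\sigma^2).$$
Hence, under the probability measure $\tau\,d\mu/\bar\tau$, the law of $\phi$ converges weakly to the uniform law as $\sigma\to0$, for any choice of regimes.

Since $J_\lambda(\eta_0)\ne0$, the function $\vartheta_\lambda$ is not constant. By (9), $\lceil\vartheta_\lambda\rceil_{\eta_0}$ has finitely many discontinuities. By (B.1), the bounded quantity $\tau/\sigma$ converges to $\lceil\vartheta_\lambda(\phi)\rceil_{\eta_0}$, uniformly outside any neighborhood of those points. Dividing (B.2) by $\sigma\bar\tau$, we conclude that
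$$\frac{\chi'-\chi}{\sigma\bar\tau}\longrightarrow J_\lambda(\eta_0)\qquad\text{as }(\sigma,\eta)\to(0,\eta_0),$$
uniformly over the regimes with $E\subseteq\mathcal G_j$.

For nearby parameters, $\chi'-\chi$ therefore has the sign of $J_\lambda(\eta_0)$. So $E$ is a line and the regime is phase-free. If $n=2$ and this sign is negative, $\chi$ is the larger exponent. ∎

## Appendix C. Proof of Theorem 5

**Lower bound in (i).** Choose $l$ with $a_l\ge\underline V(\mathcal S)-\epsilon$. Each of the finitely many $l$-long words without a relaxed run satisfies the strict inequality in T1. By (4), no $\delta$-perturbation generates any of them when $\delta$ is small. Its SAIST is then at least $a_l$.

**Upper bound in (i).** Let $w$ be the robust SAC, with modal subspace $\mathcal A$. We show that, for small $\delta$, the perturbed system generates $w^\omega$ from arbitrarily small initial states.

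Split $x=(x^+,x^0,x^-)$ along the spectral subspaces of $M_w$, with $x^0\in\mathcal A$ and $x^+$, $x^-$ belonging to the larger and smaller moduli. Choose norms in which the blocks of $M_w$ satisfy
$$\|M^0\|\|(M^+)^{-1}\|<1,\qquad\|M^-\|\|(M^0)^{-1}\|<1. \tag{C.1}$$
Fix $\zeta>0$ such that all margins along $w$ are positive on
$$\mathcal C:=\{x\ne0\mid\|x^\pm\|\le\zeta\|x^0\|\}.$$
For small $\delta$, every state of $\mathcal C$ also generates $w$ in the perturbed system. The map for one period is $\Phi_w(x)=M_wx+r(x)$, where $r$ is continuous and $\|r(x)\|=O(\delta)\|x^0\|$ on $\mathcal C$.

Fix $e\in\mathcal A\setminus\{0\}$ and a horizon $N$. Given $y_0,\dots,y_N$ in the closed $\zeta$-ball of the $x^+$-space, set $x_0:=(\|e\|y_0,e,0)$. Recursively, let $x_{i+1}$ have the same $0$- and $-$-components as $\Phi_w(x_i)$, and let $x_{i+1}^+:=\|x_{i+1}^0\|y_{i+1}$. The second inequality in (C.1) keeps every $x_i$ in $\mathcal C$ for small $\delta$. Define
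$$y_i':=\frac{(M^+)^{-1}\big(x_{i+1}^+-r^+(x_i)\big)}{\|x_i^0\|}\quad(i<N),\qquad y_N':=0.$$
By the first inequality in (C.1),
$$\|y_i'\|\le\zeta\|M^0\|\|(M^+)^{-1}\|+O(\delta)\le\zeta$$
for $\delta$ small, independently of $N$ and $e$.

Brouwer's theorem gives a fixed point of $y\mapsto y'$, at which $x_{i+1}=\Phi_w(x_i)$ for $i<N$. If $x^+$ is absent, this holds without a fixed-point argument. Letting $N\to\infty$ and taking a limit point of the initial states gives an infinite orbit in $\mathcal C$ with $x_0^0=e$. This orbit generates $w^\omega$.

**Proof of (ii).** Near the origin, the flow for $k$ checking periods with the sample held is $\Phi_k(x)=M(k)x+o(|x|)$, and the relative error is $g_k(x)+o(1)$. Cutting off these remainders shows that, for every $\delta>0$, the nonlinear loop agrees with a $\delta$-perturbation on some ball around the origin.

Every trajectory in the domain of attraction eventually stays in each such ball. By (i), its average IST is at least $\underline V(\mathcal S)$; this is trivial if it reaches the origin. Conversely, take a small enough initial state generating $w^\omega$ in one such perturbation. By Lyapunov stability, the nonlinear trajectory from that state stays in the ball where the two systems agree. It therefore generates $w^\omega$ too, and its average IST is $\underline V(\mathcal S)$. ∎
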